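# Exact Errors and Sharp Sample Thresholds for Single-Layer Attention in Sparse-Token Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does an attention layer need to learn a weak signal hidden in a few tokens of a long sequence? Barnfield, Cui and Lu computed the high-dimensional test error and training loss of one protocol: two gradient steps on the query, followed by a readout fitted on held-out data with a smooth loss. Their proof rests on a fixed-point assumption. Without that assumption, we prove exact formulas for any fixed number of first-order steps, arbitrary reuse of batches, and possibly nonsmooth convex readout losses. Their conjectured formula for the capacity of attention follows.

We then determine the optimal sample size of such procedures as the sequence length $L$ grows. Let a fraction $\pi$ of the samples carry the signal in $R$ tokens of dimension $d$, with strength $\theta$ a constant factor above $\sqrt{2\log L}$. The test error drops from trivial to zero at $n=dL/(e\pi R^2\theta^4)$, and $\log^*L+O(1)$ steps suffice above this point. One-pass training needs exactly $e$ times more data. The two-step protocol needs more by a diverging factor.

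## Introduction

Sparse token classification isolates the ability of attention to find a few informative tokens whose positions change between samples. Barnfield, Cui and Lu [1] established two kinds of results for this task. For long sequences, attention with well-chosen weights classifies perfectly once $\theta$ exceeds $\sqrt{2\log L}$ by a constant factor, whereas linear classifiers need a strength of order $\sqrt L$. For fixed $L$ and $n\asymp d$, their main theorem [1, Theorem 2] gives the limiting errors of a trained model.

That theorem stops the training of the query after two steps and fits the readout on separate data. It requires a $C^4$ loss. Its proof also assumes that certain self-consistent equations have a unique solution, to which the finite-dimensional statistics converge [1, Appendix D]. Finally, it does not say how many samples are needed to *learn* the long-sequence advantage. Our **main contributions** address these points.

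- We prove exact limits for the test error and training loss after any fixed number of first-order steps and a full fit of the readout (Theorem 1). The batches may overlap arbitrarily, the hinge loss is allowed for the readout, and no fixed-point assumption is made.
- We prove the attention formula in the capacity conjecture of [1], as a special case of a criterion that allows data reuse (Corollary 1).
- For long sequences, we identify $\kappa=\pi R^2\theta^4n/(dL)$ as the parameter governing learnability. The sharp threshold is $\kappa=1/e$ over all our procedures and $\kappa=1$ over one-pass procedures. The two-step protocol does no better than guessing the majority label when $\kappa=o(\sqrt{\log L})$ (Theorem 2).

### Related works

**Attention on sparse token tasks —** The model and the stagewise training scheme come from [1]. A related few-step analysis appears in [2]. For single-location regression, [3] shows that softmax attains the Bayes risk, and [3, 4] describe empirical risk minimizers at bounded length by methods of statistical physics. Truong [5] studies the convergence of an unsupervised query update on an infinite stream of fresh sequences. To our knowledge, no sharp long-sequence sample threshold was known for the present task.

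**Exact asymptotics with data reuse —** Proposition 1 is a form of state evolution, which is well established for gradient methods [6, 7]. We derive it by Gaussian conditioning [8], in a coupling form close to [9, 10]. Conditioning was combined with the convex Gaussian min–max theorem [11] in [12], and [13] analyzes successive risk minimizations on shared data. Hilbert-space problems related to ours appear in [14, 15]. We use these ideas for a loss that mixes tokens through learned weights, and we prove that the limiting problem is well posed.

**Algorithmic thresholds —** Our lower bound adapts the comparison of first-order methods with Bayesian message passing [16, 17]. The constant $1/e$ arises from the same scalar recursion as in the hidden clique and hidden community problems [18, 19], and a $\log^*$ iteration count appears in [19].

## 1 Problem setup

### 1.1 Sparse token classification and the attention model

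The samples $(X_i,y_i)_{i\le n}$ are independent copies of $(X,y)$, where $y\in\{\pm1\}$, $\mathbb P(y=1)=\pi\in(0,1)$, and
$$X=\theta v\xi^\top+Z\in\mathbb R^{L\times d}.$$
Here $\xi$ is a unit vector, and $Z$ is a standard Gaussian matrix independent of $(y,v)$. If $y=-1$, then $v=0$. If $y=1$, then $v\in\{0,1\}^L$ has exactly $R$ ones and follows an arbitrary fixed law.

Writing $\sigma$ for the softmax, the classifier is
$$\mathsf A_{q,w,b}(X)=\operatorname{sign}\big(\langle f_q(X),w\rangle+b\big),\qquad f_q(X)=X^\top\sigma(Xq).$$
The inverse temperature of [1] is absorbed into $q$.

### 1.2 Training procedure

The indices are partitioned deterministically into finitely many cells, and $\omega_i$ denotes the cell of $i$. A *batch* is a nonempty set of cells. A *procedure* has three stages.

1. **Initialization —** Set $q^0=w^0=0$ and let $b^0$ be a constant.

2. **First-order steps —** For $t=0,\dots,T-1$, evaluate at $(q^t,w^t,b^t)$ the gradients of
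$$\frac1n\sum_{i:\,\omega_i\in B_t}\ell_t\big(\langle f_q(X_i),w\rangle+b,\;y_i\big).$$
Let $q^{t+1}$ and $w^{t+1}$ be linear combinations of all the $q$- and $w$-gradients computed so far. Let $b^{t+1}$ be an affine function of the $b$-gradients. All coefficients are deterministic.

3. **Full training of the readout —** For a batch $B$ containing $n_B$ samples, choose
$$(\hat w,\hat b)\in\arg\min_{w,b}\ \frac1{n_B}\sum_{i:\,\omega_i\in B}\ell\big(y_i(\langle f_{q^T}(X_i),w\rangle+b)\big)+\frac\lambda2\|w\|^2,\qquad\lambda>0.\tag{1}$$

The minimum in (1) is $\mathcal E_{\rm train}$. The error probability of $\mathsf A_{q^T,\hat w,\hat b}$ on a fresh sample is $\mathcal E_{\rm test}$.

This class includes gradient descent with momentum, weight decay and mini-batches of size proportional to $n$. The *two-step protocol* of [1] is gradient descent with $T=2$, $B_0=B_1$, and $B$ the complement of $B_0$. A procedure is *one-pass* if $B_0,\dots,B_{T-1},B$ are pairwise disjoint.

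**Assumption 1.** We let $d\to\infty$ with $n=\alpha d+O(1)$. Cell $c$ contains $p_cn+O(1)$ indices, where $p_c>0$. All other parameters, including $T$ and the coefficients, do not depend on $d$.

**Assumption 2.** Each $\ell_t(\cdot,y)$ has a Lipschitz derivative. The loss $\ell$ is convex, satisfies $0\le\ell(z)\le C(1+z^2)$, and is differentiable at $0$ with $\ell'(0)<0$.

The logistic, quadratic and hinge losses are all admissible choices of $\ell$.

## 2 Exact asymptotic analysis of the learning

Assumptions 1 and 2 are in force from now on.

### 2.1 Characterization of the weights after $T$ steps

For $A,W\in\mathbb R^L$, define
$$c_t=\mathbb I\{\omega\in B_t\}\,\ell_t'(\langle\sigma(A),W\rangle+b,y),$$
$$H_t^w=c_t\,\sigma(A),\qquad H_t^q=c_t\big(\operatorname{diag}\sigma(A)-\sigma(A)\sigma(A)^\top\big)W.$$
The gradients at step $t$ are the sample averages of $X^\top H_t^w$, $X^\top H_t^q$ and $c_t$, evaluated at $(A,W,b)=(Xq^t,Xw^t,b^t)$.

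We replace the training set by one random matrix with $K+1$ columns, where $K=2T$. Let $\omega$ have law $(p_c)$, let $G=[g_0,\dots,g_K]\in\mathbb R^{L\times(K+1)}$ and $g\in\mathbb R^L$ be standard Gaussian, and take $\omega,(y,v),G,g$ independent. Put $\Omega=(\omega,y,v,G)$. Let $\mathcal H$ be the space of square-integrable $\mathbb R^L$-valued functions of $(\Omega,g)$, with $\langle h,h'\rangle_{\mathcal H}=\mathbb E\langle h,h'\rangle$. The standard basis of $\mathbb R^{K+1}$ is $e_0,\dots,e_K$.

**Definition 1 (Effective sample).** The matrix $\mathsf X=[x_0,\dots,x_K]$ is built recursively. Start from $x_0=g_0+\theta v$, $\mathsf q^0=\mathsf w^0=0$ and $\mathsf b^0=b^0$. At step $t$:

- Let $h_{2t+1}$ and $h_{2t+2}$ be $H_t^w$ and $H_t^q$ evaluated at $(\mathsf X\mathsf q^t,\mathsf X\mathsf w^t,\mathsf b^t)$.
- Continue the Gram–Schmidt orthonormalization of $h_1,h_2,\dots$ in $\mathcal H$ to obtain $u_{2t+1},u_{2t+2}$, with $u_j=0$ if the residual vanishes. Set
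$$x_j=g_j+u_j/\sqrt\alpha,\qquad j=2t+1,\,2t+2.$$
- Form $\mathsf q^{t+1},\mathsf w^{t+1},\mathsf b^{t+1}$ as the procedure prescribes, using the *effective gradients* $\mathbb E[\mathsf X^\top h_j]$ and $\mathbb E c_t$.

Both $h_j$ and $u_j$ depend only on $(\omega,y,v,g_0,\dots,g_{j-1})$. Hence $\langle x_l,h_j\rangle_{\mathcal H}=0$ for $l>j$, and each step uses only columns already constructed.

**Proposition 1 (Weights).** In probability, $b^t\to\mathsf b^t$, and the Gram matrix of $\xi,(q^t,w^t)_{t\le T}$ converges to that of $e_0,(\mathsf q^t,\mathsf w^t)_{t\le T}$.

The proof is in Appendix B. The terms $u_j/\sqrt\alpha$ record the dependence between a training sample and the weights. A test sample has no such terms and is represented by $\mathsf X^\circ=G+\theta ve_0^\top$.

### 2.2 Characterization of the test error and training loss

Write $\mathsf q=\mathsf q^T$, $s=\sigma(\mathsf X\mathsf q)$, $s^\circ=\sigma(\mathsf X^\circ\mathsf q)$ and $\mathcal U=\operatorname{span}(u_1,\dots,u_K)$. Let $p_B=\mathbb P(\omega\in B)$, and let $\mathbb E_B$ denote expectation given $\omega\in B$. Define the convex cone
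$$\mathcal C=\big\{(\mu,b,\nu,\zeta)\in\mathbb R^{K+1}\times\mathbb R\times[0,\infty)\times\mathcal U^\perp:\ \|\zeta\|_{\mathcal H}\le\nu/\sqrt\alpha\big\}$$
and the training and test margins
$$M=y\big(\langle s,\mathsf X\mu+\nu g+\zeta\rangle+b\big),\qquad M^\circ=y\big(\langle s^\circ,\mathsf X^\circ\mu+\nu g\rangle+b\big).$$

**Theorem 1 (Test error and training loss).** For every procedure, the convex problem
$$\mathcal E^\infty_{\rm train}=\min_{\mathcal C}\ \mathbb E_B\,\ell(M)+\frac\lambda2\big(\|\mu\|^2+\nu^2\big)\tag{2}$$
has a unique minimizer. Let $\mathcal E^\infty_{\rm test}=\mathbb P(M^\circ<0)$ at this minimizer. Then, in probability,
$$\mathcal E_{\rm train}\to\mathcal E^\infty_{\rm train},\qquad\mathcal E_{\rm test}\to\mathcal E^\infty_{\rm test}.$$

The proof is in Appendix C. Reusing data for the readout has two effects in (2). It replaces $\mathsf X^\circ$ by $\mathsf X$, and it forces the overfitting term $\zeta$ to be orthogonal to $\mathcal U$.

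Call $B$ *held out* if it is disjoint from every $B_t$. Then each $u_j$ vanishes on $\{\omega\in B\}$, and both effects disappear. Remark 1 shows that the optimality conditions then reduce, for smooth losses, to the self-consistent equations of [1].

### 2.3 Capacity

As in [1], we say that the model fits the data if $\mathcal E^\infty_{\rm train}\to0$ as $\lambda\downarrow0$, with the first two stages held fixed. Define
$$D=\inf\big\{\|\zeta\|_{\mathcal H}^2:\ \zeta\in\mathcal U^\perp,\ M(\mu,b,1,\zeta)\ge0\text{ a.s. on }\{\omega\in B\}\text{ for some }\mu,b\big\}.$$

**Corollary 1 (Capacity).** Suppose $\ell(z)\to0$ as $z\to\infty$. The model fits the data if $\alpha D<1$, and does not if $\alpha D>1$. If $B$ is held out, the transition occurs when $\alpha_1:=\alpha p_B$ crosses the value $\alpha^\star$ given by
$$\frac1{\alpha^\star}=\inf_{\mu\in\operatorname{span}(e_0,\mathsf q),\,b}\ \mathbb E\Big(z-\frac{y(\langle s^\circ,\mathsf X^\circ\mu\rangle+b)}{\|s^\circ\|}\Big)_+^2,\tag{3}$$
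where $z$ is an independent standard Gaussian.

The proof is in Appendix D. In the notation of [1], $c_z=\|s^\circ\|$ and $c_qm_q+c_\xi m_\xi=\langle s^\circ,\mathsf X^\circ\mu\rangle$. With $\Phi'$ the Gaussian density,
$$c^3\int_0^\infty\Phi'(cu+a)\,u^2\,du=\mathbb E(z-a)_+^2 .$$
Hence (3) is the attention formula of [1, Conjecture 1].

## 3 Sample thresholds in the limit of long sequences

We now let $L\to\infty$ in the errors given by Theorem 1, so the limit $d\to\infty$ is taken first. The ratio $\alpha$ and the whole procedure, including $T$, may depend on $L$.

**Assumption 3.** The quantities $\pi,R,\ell,\lambda$ are fixed. The signal positions are uniform among subsets of size $R$. Moreover $\theta=o(\log L)$ and $\liminf\theta/\sqrt{2\log L}>1$.

The last condition is the one under which [1, Proposition 3] shows that attention can represent a perfect classifier. Put
$$\kappa_L=\frac{\pi R^2\theta^4\alpha}{L}.$$
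A family of procedures *succeeds* if $\mathcal E^\infty_{\rm test}\to0$. It *fails* if $\liminf\mathcal E^\infty_{\rm test}\ge\min(\pi,1-\pi)$. We write $\log^*x$ for the number of logarithms needed to bring $x$ to at most $1$.

**Theorem 2 (Sharp thresholds).** Suppose Assumption 3 holds. In (i) and (ii), suppose $\kappa_L\to\kappa\in[0,\infty)$.

(i) If $\kappa<1/e$, every family of procedures fails. If $\kappa>1/e$, a full-batch family with $T\le\log^*L+O(1)$ succeeds.

(ii) If $\kappa<1$, every one-pass family fails. If $\kappa>1$, a one-pass family with $T\le\log^*L+O(1)$ succeeds.

(iii) If $\kappa_L=o(\sqrt{\log L})$, the two-step protocol fails for all learning rates, temperatures and splits.

The proof is in Appendix E, and its mechanism is as follows. Let $x$ be $\theta^2$ times the squared cosine between the query and $\xi$. While $x$ is bounded, an optimal full-batch step acts as $x\mapsto\kappa e^x$, and this map has no fixed point exactly when $\kappa>1/e$. A fresh batch of relative size $p$ acts instead as $x\mapsto x+p\kappa e^x$. Small fresh batches therefore follow $\dot x=\kappa e^x$, which blows up before the data run out exactly when $\kappa>1$.

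The successful full-batch procedure is simple. It averages $f_{q^t}(X_i)$ over the positive samples, which is a readout gradient of the quadratic loss. It then subtracts a fixed combination of earlier averages and rescales the result to obtain the next query.

## Conclusion

One convex problem describes the attention classifier after any fixed number of first-order steps, with or without held-out data. It yields the capacity of the model and sharp sample thresholds for long sequences, where reusing data between steps saves a factor $e$.

These thresholds concern the procedures of Section 1.2, with $d\to\infty$ before $L\to\infty$, and are not information-theoretic bounds. We do not determine whether plain gradient descent attains the constant $1/e$. We also do not characterize the global minimizer of the joint risk in $(q,w,b)$.

## References

[1] N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153, 2025.

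[2] S. Oymak, A. S. Rawat, M. Soltanolkotabi, C. Thrampoulidis. On the role of attention in prompt-tuning. ICML, 2023.

[3] O. Duranthon, P. Marion, C. Boyer, B. Loureiro, L. Zdeborová. Statistical advantage of softmax attention: insights from single-location regression. ICLR, 2026.

[4] L. Catteau, O. Duranthon, L. Zdeborová. Attention head specialization: phase transitions in sample complexity. arXiv:2611.26228, 2026.

[5] L. V. Truong. Asymptotic signal subspace recovery in softmax attention models. arXiv:2606.22406, 2026.

[6] M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. Preprint, 2021.

[7] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová. Rigorous dynamical mean field theory for stochastic gradient descent methods. arXiv:2210.06591, 2022.

[8] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

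[9] Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Trans. Inf. Theory, 2021.

[10] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

[11] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

[12] M. Celentano, C. Cheng, A. Pananjady, K. A. Verchand. State evolution beyond first-order methods I. arXiv:2507.19611, 2025.

[13] H. Cui, Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

[14] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. Preprint, 2019.

[15] P. C. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint, 2023.

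[16] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[17] A. Montanari, Y. Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. Preprint, 2022.

[18] Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. Found. Comput. Math., 2015.

[19] B. Hajek, Y. Wu, J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. J. Appl. Probab., 2018.

[20] R. T. Rockafellar. Integrals which are convex functionals, I and II. Pacific J. Math., 1968 and 1971.

## Appendix A. Auxiliary results

We write "w.h.p." for "with probability tending to one". The orthogonal projection of $\mathcal H$ onto $\mathcal U$ is $P$, and $P^\perp=I-P$. Note that $Pg=0$. We use the elementary bounds
$$\|\sigma(A)-\sigma(A')\|_1\le2\|A-A'\|_\infty,\qquad\ell(z)\ge|\ell'(0)|\,z_-,\tag{4}$$
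where $z_-=\max(-z,0)$, together with two standard results.

**Convex Gaussian min–max theorem [11].** Let $\Gamma,\gamma,\gamma'$ have independent standard Gaussian entries. Let $\psi(x,p)$ be continuous and convex–concave on a product of compact convex sets. On these sets, define
$$V=\min_x\max_p\ \langle p,\Gamma x\rangle+\psi(x,p),\qquad V'=\min_x\max_p\ \|x\|\langle\gamma,p\rangle+\|p\|\langle\gamma',x\rangle+\psi(x,p).$$
Then $\mathbb P(|V-m|>\epsilon)\le2\,\mathbb P(|V'-m|\ge\epsilon)$ for all $m\in\mathbb R$ and $\epsilon>0$.

**Integral functionals [20].** Call a measurable $\varphi(W;\Omega)$ *admissible* if it is convex in $W$ and $0\le\varphi\le C'(1+\|W\|^2)$ for some constant $C'$. Its subgradients then have norm $O(1+\|W\|)$. The functional $W\mapsto\mathbb E\varphi(W;\Omega)$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. Its subgradients are the random variables that lie almost surely in $\partial\varphi(W;\Omega)$.

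**Lemma 1.**

(a) The map $h\mapsto\mathbb E[\mathsf X^\top h]$ is injective on $\mathcal U$.

(b) If $\mu\ne0$, the law of $\langle s,\mathsf X\mu\rangle$ given $(\omega,y,v)$ has support $\mathbb R$.

(c) For every $o\in\mathbb R^{K+1}$, $\|(\mathsf X-\mathsf X^\circ)o\|_{\mathcal H}\le\|o\|/\sqrt\alpha$.

*Proof.* (a) If $h=\sum_{j\le l}a_ju_j$ with $a_lu_l\ne0$, then $h$ is independent of $g_l$. Hence $\langle x_l,h\rangle_{\mathcal H}=a_l/\sqrt\alpha\neq0$.

(b) By induction, each $u_j$ is a continuous function of $G$ with polynomial growth. For fixed $(\omega,y,v)$, the map $G\mapsto\mathsf X$ is therefore continuous. It is onto, since one can solve for $g_0,g_1,\dots$ in turn. The map $\mathsf X\mapsto\langle\sigma(\mathsf X\mathsf q),\mathsf X\mu\rangle$ is also continuous and onto, as matrices with equal rows show. Finally, $G$ has full support.

(c) The nonzero $u_j$ are orthonormal. ∎

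## Appendix B. Proof of Proposition 1

Write $Y\prec a$ if, for each $\epsilon>0$, $|Y|\le d^\epsilon a$ w.h.p. Stack the samples into $\mathbf X\in\mathbb R^{nL\times d}$. Its operator norm is $O(\sqrt d)$ w.h.p.

By *copies* we mean independent variables $\Omega_i=(\omega_i,y_i,v_i,G_i)$, distributed as $\Omega$ given $\omega=\omega_i$. For a function $h$ of $\Omega$, the bold symbol $\mathbf h$ stacks its values on the copies. The stacked effective sample is $\bar{\mathbf X}$. For any $F$ of polynomial growth, Markov's and Chebyshev's inequalities give
$$\max_i|F(\Omega_i)|\prec1,\qquad\frac1n\sum_iF(\Omega_i)-\mathbb EF\prec d^{-1/2}.\tag{5}$$

**Lemma 2 (Coupling).** On an enlarged probability space, there exist a $\sigma$-field $\mathcal F$, $\mathcal F$-measurable copies, and an $\mathcal F$-measurable isometry $\Xi:\mathbb R^{K+1}\to\mathbb R^d$ with $\Xi e_0=\xi$, such that:

(a) $\|\mathbf X\Xi-\bar{\mathbf X}\|\prec1$.

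(b) Let $Q=I-\Xi\Xi^\top$, and let $\Pi$ project onto the span of $\mathbf u_1,\dots,\mathbf u_K$. Given $\mathcal F$, the matrix $\mathbf XQ$ has the law of $\Pi^\perp\tilde{\mathbf Z}Q$, with $\tilde{\mathbf Z}$ standard Gaussian.

*Proof.* We construct the columns $\xi_j$ of $\Xi$ and the vectors $\mathbf g_j$ in turn. Throughout, we maintain (b) for the corresponding objects $\mathcal F_j,Q_j,\Pi_j$. Start with $\xi_0=\xi$ and $\mathbf g_0=(Z_i\xi)_i$, and let $\mathcal F_0$ be generated by $\mathbf g_0$ and all $(y_i,v_i)$.

At stage $j$, the vector $\mathbf u_j$ is $\mathcal F_{j-1}$-measurable. Put $Y=\mathbf XQ_{j-1}$, and let $\hat{\mathbf u}$ be the normalization of $\Pi_{j-1}^\perp\mathbf u_j$. Given $\mathcal F_{j-1}$, the vector $Y^\top\hat{\mathbf u}$ is $\mathcal N(0,Q_{j-1})$ and independent of $\Pi_j^\perp Y$. Write it as $\varrho\,\xi_j$ with $\varrho\ge0$ and $\|\xi_j\|=1$. If $\Pi_{j-1}^\perp\mathbf u_j=0$, take instead $\hat{\mathbf u}=0$, $\varrho=0$, and any $\mathcal F_{j-1}$-measurable unit vector $\xi_j$ in the range of $Q_{j-1}$.

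In both cases,
$$\mathbf X\xi_j=\varrho\,\hat{\mathbf u}+\Pi_j^\perp Y\xi_j,\qquad\mathbf XQ_j=\Pi_j^\perp YQ_j .$$
Given $\mathcal F_{j-1},\varrho,\xi_j$, the terms $\Pi_j^\perp Y\xi_j$ and $\Pi_j^\perp YQ_j$ are independent standard Gaussians on their respective subspaces. Set $\mathbf g_j=\Pi_j^\perp Y\xi_j+\Pi_j\mathbf g'$, with $\mathbf g'$ a fresh standard Gaussian. Then $\mathbf g_j$ is standard Gaussian and independent of the past. Adjoining $\varrho,\xi_j,\mathbf g_j$ to $\mathcal F_{j-1}$ gives (b) at stage $j$.

For (a), we have
$$\mathbf X\xi_j=\mathbf g_j-\Pi_j\mathbf g_j+\varrho\,\hat{\mathbf u},\qquad\|\Pi_j\mathbf g_j\|\prec1 .$$
If $u_j=0$, the term $\varrho\,\hat{\mathbf u}$ vanishes. Otherwise $\varrho-\sqrt d\prec1$, and (5) applied to the Gram matrix of the $u_l$ gives $\|\hat{\mathbf u}-\mathbf u_j/\sqrt n\|\prec d^{-1/2}$. Thus $\|\varrho\,\hat{\mathbf u}-\mathbf u_j/\sqrt\alpha\|\prec1$. ∎

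Proposition 1 follows from the estimate
$$\|q^t-\Xi\mathsf q^t\|+\|w^t-\Xi\mathsf w^t\|+|b^t-\mathsf b^t|\prec d^{-1/2},\tag{6}$$
which we prove by induction. It holds at $t=0$. If it holds at $t$, Lemma 2(a) gives
$$\|\mathbf Xq^t-\bar{\mathbf X}\mathsf q^t\|+\|\mathbf Xw^t-\bar{\mathbf X}\mathsf w^t\|\prec1.\tag{7}$$
By (5) and (7), all true and effective arguments of $c_t,H_t^w,H_t^q$ are $\prec1$, uniformly in $i$. These functions have local Lipschitz constants of polynomial growth. For $j=2t+1,2t+2$, the stacked true values $\hat{\mathbf h}_j$ therefore satisfy $\|\hat{\mathbf h}_j-\mathbf h_j\|\prec1$.

Since $h_j\in\mathcal U$, Lemma 2(b) gives $Q\mathbf X^\top\mathbf h_j=0$. Hence, with errors of norm $\prec d^{-1/2}$,
$$\tfrac1n\mathbf X^\top\hat{\mathbf h}_j\approx\tfrac1n\mathbf X^\top\mathbf h_j=\tfrac1n\Xi(\mathbf X\Xi)^\top\mathbf h_j\approx\tfrac1n\Xi\bar{\mathbf X}^\top\mathbf h_j\approx\Xi\,\mathbb E[\mathsf X^\top h_j].$$
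In the same way, the $b$-gradient differs from $\mathbb Ec_t$ by $\prec d^{-1/2}$. This proves (6) at $t+1$. ∎

## Appendix C. Proof of Theorem 1

### C.1 The limiting problem

**Lemma 3.** Problem (2) has a unique minimizer, and it satisfies $(\mu,b,\nu)\ne0$.

*Proof.* **Existence.** Where the objective is at most $\ell(0)$, the penalty bounds $\mu$ and $\nu$, hence $\zeta$. Both labels have positive probability, so (4) then bounds $b$. Weak compactness and lower semicontinuity give a minimizer.

**Optimality conditions.** Fix a minimizer. There is a square-integrable $\psi\in\partial\ell(M)$ such that, with $h=\mathbb I\{\omega\in B\}\,y\psi s/p_B$, this point also minimizes over $\mathcal C$ the linearized objective
$$\langle h,\mathsf X\mu+\nu g+\zeta+b1_L\rangle_{\mathcal H}+\tfrac\lambda2(\|\mu\|^2+\nu^2).$$
By the subgradient inequality, every other minimizer of (2) minimizes the same linearized objective. It also has $\psi$ as a subgradient at its own margin, almost surely on $\{\omega\in B\}$.

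Minimizing the linearized objective gives
$$\lambda\mu=-\mathbb E[\mathsf X^\top h],\qquad\lambda\nu=\Big(\frac{\|P^\perp h\|_{\mathcal H}}{\sqrt\alpha}-\langle h,g\rangle_{\mathcal H}\Big)_+.\tag{8}$$
If $\nu=0$, then $\zeta=0$. If $\nu>0$, then $P^\perp h\ne0$ because $Pg=0$. In that case $\zeta=-p_B\chi P^\perp h$, with $\chi>0$ fixed by $\|\zeta\|_{\mathcal H}=\nu/\sqrt\alpha$, and on $\{\omega\in B\}$,
$$M=\operatorname{prox}_{\chi\|s\|^2\ell}\Big(y\big(\langle s,\mathsf X\mu+\nu g+p_B\chi Ph\rangle+b\big)\Big).\tag{9}$$
Thus $\mu,\nu,\zeta$ are unique.

**Nondegeneracy.** We claim that no minimizer has $\mu=0$ and $\nu=0$ with $\ell$ differentiable at both $b$ and $-b$. In that case $h$ would be a function of $\Omega$ alone, so $\langle h,g\rangle_{\mathcal H}=0$. By (8), $h\in\mathcal U$ and $\mathbb E[\mathsf X^\top h]=0$. Lemma 1(a) then forces $h=0$, so $\ell'(b)=\ell'(-b)=0$. This contradicts $\ell'(0)<0$. In particular, $(\mu,b,\nu)\ne0$.

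**Uniqueness of the bias.** Suppose $b\ne b'$ are both optimal. Then $\ell$ is affine between $M$ and $M+y(b'-b)$, almost surely on $\{\omega\in B\}$. If $\mu=0$ and $\nu=0$, the midpoint $(b+b')/2$ contradicts the claim above.

Otherwise $M$ has support $\mathbb R$ given $\omega\in B$ and $y=1$. For $\nu=0$ this is Lemma 1(b). For $\nu>0$ it follows from (9): given $\Omega$, the argument is a nondegenerate Gaussian, and the proximal map is continuous and onto. So $\ell$ is affine on a dense family of intervals of length $|b-b'|$, hence on $\mathbb R$. This is impossible since $\ell\ge0$ and $\ell'(0)<0$. ∎

**Remark 1.** Suppose $B$ is held out and $\ell$ has a bounded continuous second derivative. Then $Ph=0$. Also $\nu>0$, since otherwise (8) gives $h=0$ and $\mu=0$, contradicting the claim. The normalization of $\zeta$, and Gaussian integration by parts in (8), give
$$\nu^2=\alpha_1\chi^2\,\mathbb E_B\big[\|s\|^2\ell'(M)^2\big],\qquad\frac1{\alpha_1\chi}=\lambda+\mathbb E_B\frac{\|s\|^2\ell''(M)}{1+\chi\|s\|^2\ell''(M)}.$$
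These equations appear in [1, Appendices G and D].

### C.2 The high-dimensional component of the readout

**Lemma 4.** Fix $\mu$, a radius $a\ge0$ and an admissible $\varphi$. Let
$$\mathcal Z=\{\nu g+\zeta:\ 0\le\nu\le a,\ \zeta\in\mathcal U^\perp,\ \|\zeta\|_{\mathcal H}\le\nu/\sqrt\alpha\}.$$
Then, in probability,
$$\min_{x=Qx,\ \|x\|\le a}\ \frac1n\sum_i\varphi\big(X_i(\Xi\mu+x);\Omega_i\big)\ \longrightarrow\ m(\varphi):=\min_{z\in\mathcal Z}\mathbb E\,\varphi(\mathsf X\mu+z;\Omega).$$

*Proof.* The set $\mathcal Z$ is convex and weakly compact. Adding $\epsilon\|W\|^2$ to $\varphi$ changes both sides by $O(\epsilon)$ w.h.p., so we may assume $\varphi$ is strongly convex.

Put $F(\mathbf z)=n^{-1}\sum_i\varphi(\mathsf X(\Omega_i)\mu+z_i;\Omega_i)$. For every constant $C_1$ there is a constant $C_2$ such that, w.h.p., all subgradients of $F$ on $\{\|\mathbf z\|\le C_1\sqrt n\}$ have norm at most $C_2/\sqrt n$. Choose $C_1$ so that all points used below lie in this ball w.h.p. By Lemma 2(a), the left side equals $\min_xF(\mathbf Xx)+o_{\mathbb P}(1)$.

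**Gaussian comparison.** Let $\mathcal V$ be the range of $\Pi^\perp$, and let $F^*$ be the convex conjugate of $F|_{\mathcal V}$. It is finite and continuous by strong convexity. W.h.p., for all $\mathbf z\in\mathcal V$ in the ball above,
$$F(\mathbf z)=\max_{\mathbf p\in\mathcal V,\ \|\mathbf p\|\le C_2/\sqrt n}\ \langle\mathbf p,\mathbf z\rangle-F^*(\mathbf p).$$
By Lemma 2(b), the min–max theorem applies to this representation conditionally on $\mathcal F$. Take $\gamma=\Pi^\perp\mathbf g$, where $\mathbf g$ is a fresh standard Gaussian in $\mathbb R^{nL}$. The vector $\gamma'$ lies in the range of $Q$, so $\|\gamma'\|^2/n\to1/\alpha$.

For $\|x\|=\nu$, the direction $-\gamma'$ is optimal for every $\mathbf p$ at once. Write $-\nu\|\gamma'\|\|\mathbf p\|$ as the minimum of $\langle\mathbf p,\boldsymbol\eta\rangle$ over $\boldsymbol\eta\in\mathcal V$ with $\|\boldsymbol\eta\|\le\nu\|\gamma'\|$, and apply the minimax theorem. The auxiliary value is then, w.h.p.,
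$$V'=\min\big\{F(\nu\Pi^\perp\mathbf g+\boldsymbol\eta):\ 0\le\nu\le a,\ \boldsymbol\eta\in\mathcal V,\ \|\boldsymbol\eta\|\le\nu\|\gamma'\|\big\}.$$
It remains to show that $V'\to m(\varphi)$.

The blocks of $\mathbf g$ serve as copies of $g$, so every element of $\mathcal H$ now has a stacked version. For fixed $h,h'\in\mathcal H$, the law of large numbers gives
$$\tfrac1n\langle\mathbf h,\mathbf h'\rangle\to\langle h,h'\rangle_{\mathcal H},\qquad\tfrac1n\langle\mathbf h,\Pi^\perp\mathbf h'\rangle\to\langle h,P^\perp h'\rangle_{\mathcal H}.$$
Let $z^*=\nu^*g+\zeta^*$ attain $m(\varphi)$.

**Upper bound.** The pair $(\nu^*,(1-\epsilon)\Pi^\perp\boldsymbol\zeta^*)$ is feasible w.h.p. Its value is at most $m(\varphi)+O(\epsilon)+o_{\mathbb P}(1)$.

**Lower bound.** Optimality of $z^*$ provides $h\in\partial\varphi(\mathsf X\mu+z^*;\Omega)$ such that
$$\langle h,z^*\rangle_{\mathcal H}=\min_{z\in\mathcal Z}\langle h,z\rangle_{\mathcal H}=\min_{0\le\nu\le a}\nu\Big(\langle h,g\rangle_{\mathcal H}-\frac{\|P^\perp h\|_{\mathcal H}}{\sqrt\alpha}\Big).$$
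By convexity, uniformly over feasible $(\nu,\boldsymbol\eta)$,
$$F(\nu\Pi^\perp\mathbf g+\boldsymbol\eta)\ge F(\mathbf z^*)+\frac\nu n\big(\langle\mathbf h,\Pi^\perp\mathbf g\rangle-\|\gamma'\|\,\|\Pi^\perp\mathbf h\|\big)-\frac1n\langle\mathbf h,\mathbf z^*\rangle\ge m(\varphi)-o_{\mathbb P}(1).\qquad∎$$

### C.3 Convergence of the errors

Let $\Psi_d(\mu,b,a)$ be the minimum of the unpenalized loss in (1) over $w=\Xi\mu+x$ with $x=Qx$ and $\|x\|\le a$. Let $\Psi(\mu,b,a)=m(\varphi)$ for
$$\varphi(W;\Omega)=p_B^{-1}\,\mathbb I\{\omega\in B\}\,\ell\big(y(\langle s,W\rangle+b)\big).$$

**Pointwise convergence.** The function $\Psi_d$ involves the true weights $\sigma(X_iq^T)$ rather than $s(\Omega_i)$. We compare the two by truncating the loss.

For $N\ge1$, extend $\ell$ from $[-2N,2N]$ by supporting lines, and let $\ell_N$ be the positive part of the extension. It is convex and Lipschitz, it increases to $\ell$ with $N$, and
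$$\ell_N(z)\le\ell(z)\le\ell_N(z)+8C(|z|-N)_+^2 .$$
By (4), (7) and Cauchy–Schwarz, exchanging the two sets of weights changes the empirical $\ell_N$-loss by $\prec d^{-1/2}$, uniformly over bounded $w$. With either set, the $i$th margin is at most $\|X_iw\|+|b|$ in absolute value.

Define $\varphi_N^-$ as $\varphi$ with $\ell_N$ in place of $\ell$, and put
$$\varphi_N^+=\varphi_N^-+8Cp_B^{-1}(\|W\|+|b|-N)_+^2 .$$
Both are admissible, so Lemma 4 gives
$$m(\varphi_N^-)-o_{\mathbb P}(1)\le\Psi_d\le m(\varphi_N^+)+o_{\mathbb P}(1).$$
Evaluating at a minimizer for $\varphi$ gives $\limsup_Nm(\varphi_N^+)\le m(\varphi)$, by dominated convergence. If $z$ is a weak limit point of minimizers for $\varphi_N^-$, then $\lim_Nm(\varphi_N^-)\ge\mathbb E\varphi_{N_0}^-(\mathsf X\mu+z;\Omega)$ for every $N_0$. Monotone convergence gives $\lim_Nm(\varphi_N^-)\ge m(\varphi)$. Hence $\Psi_d\to\Psi$ pointwise in probability.

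**Training loss and minimizers.** On each compact set, $\Psi_d$ is $O(1)$-Lipschitz w.h.p., so the convergence is locally uniform. The triple $(\Xi^\top\hat w,\hat b,\|Q\hat w\|)$ minimizes $\Psi_d+\frac\lambda2(\|\mu\|^2+a^2)$, with value $\mathcal E_{\rm train}$. It is bounded w.h.p., by the existence argument of Lemma 3.

The limit function has minimum $\mathcal E^\infty_{\rm train}$. By Lemma 3, this minimum is attained only at the triple $(\mu,b,\nu)$ solving (2). Therefore, in probability,
$$\mathcal E_{\rm train}\to\mathcal E^\infty_{\rm train},\qquad(\Xi^\top\hat w,\hat b,\|Q\hat w\|)\to(\mu,b,\nu).$$

**Test error.** The law of a test margin is a weakly continuous function of the bias and the Gram matrix of $(\xi,q^T,\hat w)$. By (6), it converges in probability to the law of $M^\circ$. It remains to check that $\mathbb P(M^\circ=0)=0$.

If $(\mu,\nu)=0$, then $b\ne0$ by Lemma 3. Otherwise, split $[G,g]$ into its average row and the centered rows, which are independent of each other. The weights $s^\circ$ do not depend on the average row. Thus $M^\circ$ contains an independent Gaussian summand of variance $(\|\mu\|^2+\nu^2)/L>0$. ∎

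## Appendix D. Proof of Corollary 1

As $\lambda\downarrow0$, the value of (2) decreases to $\inf_{\mathcal C}\mathbb E_B\ell(M)$.

Suppose $\alpha D<1$. By Lemma 1(a), the map $\mu\mapsto P\mathsf X\mu$ into $\mathcal U$ has an injective adjoint, so it is onto. Hence $y1_L=\mathsf X\mu'+\zeta'$ for some $\mu'$ and some $\zeta'\in\mathcal U^\perp$. Take a point with $\nu=1$, $\|\zeta\|_{\mathcal H}^2<1/\alpha$, and $M\ge0$ on $\{\omega\in B\}$. Adding $\epsilon(\mu',0,0,\zeta')$ raises $M$ by $\epsilon$, and the point stays in $\mathcal C$ for small $\epsilon$. Scaling it up sends the loss to zero.

Conversely, suppose the loss tends to zero along a sequence in $\mathcal C$. Since $\ell(0)>0$, the norms of $(\mu,b,\nu)$ stay away from zero. Divide by these norms and take a weak limit point. By (4), it is a point of $\mathcal C$ with $(\mu,b,\nu)\ne0$ and $M\ge0$ on $\{\omega\in B\}$.

If $\nu=0$, then $\zeta=0$, Lemma 1(b) forces $\mu=0$, and $yb\ge0$ forces $b=0$. This is a contradiction. So $\nu>0$, and dividing by $\nu$ gives $\alpha D\le1$.

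If $B$ is held out, every $\zeta$ supported on $\{\omega\in B\}$ belongs to $\mathcal U^\perp$. The smallest feasible $\zeta$ can then be chosen pointwise. Its squared length is the integrand in (3), with $z=-y\langle s^\circ,g\rangle/\|s^\circ\|$. A component of $\mu$ orthogonal to $e_0$ and $\mathsf q$ adds only conditionally centered noise, so Jensen's inequality lets us drop it. Thus $D=p_B/\alpha^\star$. ∎

## Appendix E. Proof of Theorem 2

This appendix works entirely with the effective sample, and $o(1)$ refers to $L\to\infty$. The symbol $\tilde g$ denotes a standard Gaussian vector in $\mathbb R^L$ independent of $(\omega,y,v)$.

### E.1 The directions a procedure can reach

Let $\mathcal U_t=\operatorname{span}(h_1,\dots,h_{2t})$, with orthogonal projection $P_t$. For $h\in\mathcal U$, define
$$\Lambda h=\mathbb E[(\mathsf X-G)^\top h]=\theta\langle v,h\rangle_{\mathcal H}\,e_0+\alpha^{-1/2}\sum_{j\ge1}\langle u_j,h\rangle_{\mathcal H}\,e_j .$$
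Directly from this formula, for $h\neq0$,
$$(\mathsf X-\mathsf X^\circ)\Lambda h=\frac h\alpha,\qquad\|\Lambda h\|\ge\frac{\|h\|_{\mathcal H}}{\sqrt\alpha},\qquad\theta\frac{\langle\Lambda h,e_0\rangle}{\|\Lambda h\|}=\Theta(\rho(h)),\tag{10}$$
where
$$\rho(h)=\sqrt\alpha\,\theta^2\,\frac{\langle v,h\rangle_{\mathcal H}}{\|h\|_{\mathcal H}},\qquad\Theta(\rho)=\frac{\rho}{\sqrt{1+\rho^2/\theta^2}}.$$
Put
$$\mathcal W_t=\Lambda\mathcal U_t,\qquad S_t=\alpha\theta^4\|P_tv\|_{\mathcal H}^2,\qquad r_t=\Theta(\sqrt{S_t})\le\sqrt{S_t}.$$
By (10), $r_t/\theta$ is the norm of the projection of $e_0$ onto $\mathcal W_t$. Finally, let
$$J(r)=\mathbb E\,\big\|\mathbb E[v\mid y,\,rv+\tilde g]\big\|^2 .$$

**Lemma 5.** The effective $q$- and $w$-gradients of the first $t$ steps span $\mathcal W_t$. Moreover,
$$S_{t+1}\le\alpha\theta^4J(r_t).$$
For a one-pass procedure, $S_{t+1}\le S_t+\mathbb P(\omega\in B_t)\,\alpha\theta^4J(r_t)$.

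*Proof.* Let $\mathcal G_t$ be generated by $\omega$, $y$ and the variables $\mathsf X^\circ o$ for $o\in\mathcal W_t$. We prove the first assertion by induction, together with the claim that $\mathcal U_{t+1}$ consists of $\mathcal G_t$-measurable variables. The induction starts from $\mathcal U_0=\{0\}$.

At step $t$, the vectors $\mathsf q^t,\mathsf w^t$ lie in $\mathcal W_t$. By the first identity in (10), $\mathsf X\mathsf q^t$ and $\mathsf X\mathsf w^t$ are $\mathcal G_t$-measurable. Hence so is every $h\in\mathcal U_{t+1}$.

If $o\perp\mathcal W_t$, then $Go$ is centered and independent of $\mathcal G_t$. Therefore
$$\mathbb E[\mathsf X^\top h]-\Lambda h=\mathbb E[G^\top h]\in\mathcal W_t .$$
The two new gradients and $\mathcal W_t$ thus span $\mathcal W_{t+1}$, which closes the induction.

Choose an orthonormal basis of $\mathcal W_t$ in which at most one vector is not orthogonal to $e_0$. Then $\mathcal G_t$ is generated by $\omega$, $y$, one observation $r_tv+\tilde g$, and independent noise. The observation is uninformative or absent when $r_t=0$. It follows that
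$$\|P_{t+1}v\|_{\mathcal H}^2\le\|\mathbb E[v\mid\mathcal G_t]\|_{\mathcal H}^2=J(r_t).$$

In the one-pass case, $h_{2t+1}$ and $h_{2t+2}$ are supported on $\{\omega\in B_t\}$, so they are orthogonal to $\mathcal U_t$. They add at most $\mathbb P(\omega\in B_t)J(r_t)$ to the squared norm of the projection. ∎

### E.2 Softmax estimates

Call $\tilde g$ *$\tau$-regular* if
$$\|\tilde g\|_\infty\le4\sqrt{\log L}\quad\text{and}\quad\Big|\frac1L\sum_le^{\tau\tilde g_l}-e^{\tau^2/2}\Big|\le L^{-1/4}.$$
Uniformly over bounded $\tau$, this fails with probability $O(L^{-7})$. For the first condition, use a union bound. For the second, use Markov's inequality, since the 28th moment of the centered average is $O(L^{-14})$.

**Lemma 6.** Fix $\bar\tau$. The following hold uniformly over $0\le\tau\le\bar\tau$ and $0\le r\le\theta$.

(a) If $\tilde g$ is $\tau$-regular and $\|\delta\|_\infty\le L^{-1/2}$, then for every token $l$ and large $L$,
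$$\sigma_l\big(\tau(rv+\tilde g)+\delta\big)=(1+o(1))\,L^{-1}e^{\tau(rv_l+\tilde g_l)-\tau^2/2}\le L^{-2/3}.$$

(b) Let $\delta$ be random, and suppose the conditions of (a) fail with probability $O(L^{-6})$. Then $k=\mathbb I\{y=1\}\,\sigma(\tau(rv+\tilde g)+\delta)$ satisfies
$$\rho(k)^2=(1+o(1))\,\kappa_Le^{2\tau r-\tau^2}.$$

(c) If $r\le\bar\tau$, then $\alpha\theta^4J(r)\le(1+o(1))\,\kappa_Le^{r^2}$.

*Proof.* Put $a_l=e^{\tau(rv_l+\tilde g_l)}$. Since $\theta=o(\log L)$, regularity gives $\max_la_l\le L^{o(1)}$ and $\sum_la_l=(1+o(1))Le^{\tau^2/2}$. This proves (a).

For (b), integrate the approximation in (a). The exceptional event contributes $o(1/L)$, by boundedness for the softmax and by Cauchy–Schwarz for its approximation. We obtain
$$\langle v,k\rangle_{\mathcal H}=(1+o(1))\frac{\pi Re^{\tau r}}L,$$
$$\|k\|_{\mathcal H}^2=(1+o(1))\,\pi e^{\tau^2}\,\frac{L-R+Re^{2\tau r}}{L^2}=(1+o(1))\frac{\pi e^{\tau^2}}L .$$
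Substituting into the definition of $\rho$ gives (b).

For (c), take $\tau=r$ and $y=1$. The posterior probability of a signal set is proportional to the product of its $a_l$. Let $E_j$ be the $j$th elementary symmetric polynomial in $a_1,\dots,a_L$. Then $RE_R\ge E_{R-1}(\sum a-R\max a)$. On the regular event, this gives
$$\mathbb E[v_l\mid y,rv+\tilde g]\le\frac{a_lE_{R-1}}{E_R}\le(1+o(1))\,R\,\frac{a_l}{\sum a}.$$
Off that event, the squared norm of the posterior mean is at most $R$. The estimate of $\|k\|_{\mathcal H}^2$ now yields $J(r)\le(1+o(1))\pi R^2e^{r^2}/L$. ∎

### E.3 Failure below the thresholds

**Lemma 7.** If $r_T=o(\sqrt{\log L})$, the family fails.

*Proof.* The error $\mathcal E^\infty_{\rm test}$ is that of an attention classifier on the data $X=[\mathsf X^\circ,g]$, with signal direction $e_0$ and query $\mathsf q$. It suffices to show that the laws of $f_{\mathsf q}(X)$ under the two labels are $o(1)$ apart in total variation.

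Write $\mathsf q=\tau\bar q$ with $\tau\ge0$ and $\|\bar q\|=1$. If $\mathsf q=0$, choose $\bar q\perp e_0$. Then $z=X\bar q=rv+\tilde g$ with $|r|\le r_T$, and $s^\circ=\sigma(\tau z)$. With $z'$ an independent standard Gaussian vector,
$$f_{\mathsf q}(X)\overset{(d)}=\langle s^\circ,z\rangle\bar q+(I-\bar q\bar q^\top)\big(\theta\langle s^\circ,v\rangle e_0+\|s^\circ\|z'\big).$$

W.h.p. all signal tokens have $z_l\le\sqrt{\log L}$. The number of noise tokens above that level is binomial with mean $L^{1/2-o(1)}$, so it exceeds $L^{1/3}$ w.h.p. The weights are nondecreasing in $z_l$, and hence w.h.p.
$$\theta\langle s^\circ,v\rangle/\|s^\circ\|\le\theta RL^{-1/6}\to0 .$$
Deleting the term $\theta\langle s^\circ,v\rangle e_0$ therefore costs $o(1)$ in total variation.

What remains is the same function of $(z,z')$ under both labels. Let $v,v'$ be independent draws given $y=1$. The $\chi^2$ divergence between the two laws of $z$ is
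$$\mathbb Ee^{r^2\langle v,v'\rangle}-1\le R^2L^{-1}e^{Rr^2}\to0.\qquad∎$$

**Part (i), $\kappa<1/e$.** We have $S_0=0$. If $S_t\le1$, Lemmas 5 and 6(c) give $S_{t+1}\le(1+o(1))\kappa_Le\le1$ for large $L$. The $o(1)$ depends neither on $t$ nor on the procedure. So $r_T\le1$, and Lemma 7 applies.

**Part (ii), $\kappa<1$.** Fix $\kappa'\in(\kappa,1)$ and put $\beta_t=\mathbb P(\omega\in B_t)$, so that $\sum_t\beta_t\le1$. We show by induction that, for large $L$,
$$e^{-S_t}\ge1-\kappa'\sum_{j<t}\beta_j .$$
This bound gives $S_t\le-\log(1-\kappa')$. Lemmas 5 and 6(c) then yield $S_{t+1}-S_t\le\kappa'\beta_te^{S_t}$. Consequently,
$$e^{-S_{t+1}}\ge e^{-S_t}\big(1-(S_{t+1}-S_t)\big)\ge e^{-S_t}-\kappa'\beta_t .$$
Thus $r_T$ is bounded, and Lemma 7 applies.

**Part (iii).** In the two-step protocol, $h_2=0$ and $\mathsf q^0=\mathsf q^1=0$. Hence $h_1$ and $h_3$ are pointwise multiples of $1_L$. The projection of $v$ onto the space of all such multiples has squared norm $\pi R^2/L$. So $S_1\le\kappa_L$, and $h_1,h_3$ contribute at most $\kappa_L$ to $S_2$.

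Let $C_L=I-1_L1_L^\top/L$. By (10), $h_4$ is a deterministic multiple of $k=c_1C_L(rv+\tilde g)$, where $r^2\le S_1$. In particular, it is orthogonal to $h_1$ and $h_3$. The scalar $c_1$ depends only on $\omega$, $y$ and $\langle1_L,\tilde g\rangle$. Thus $C_L\tilde g$ is independent of $(c_1,v)$, and
$$|\langle v,k\rangle_{\mathcal H}|\le|r|R\sqrt{\pi\,\mathbb Ec_1^2},\qquad\|k\|_{\mathcal H}^2\ge(L-1)\,\mathbb Ec_1^2 .$$
It follows that $S_2\le\kappa_L+2\kappa_L^2=o(\log L)$, and Lemma 7 applies.

### E.4 Success above the thresholds

Here $\kappa>0$, so $\alpha=L^{1-o(1)}$.

**Lemma 8.** Suppose $\mathsf q=(\log L)\bar q$, where $\|\bar q\|=1$ and $\langle\bar q,e_0\rangle\to1$. If $p_B$ is bounded below, the family succeeds.

*Proof.* Put $m_+=\theta\langle\bar q,e_0\rangle$ and $m_-=\sqrt{2\log L}$. By Assumption 3, the gap $\Delta=m_+-m_-$ is at least of order $\sqrt{\log L}$.

A probability vector on $L$ points has entropy at most $\log L$. Hence $\langle s,\mathsf X\bar q\rangle$ is within $1$ of the largest entry of $\mathsf X\bar q$. The maximum of $L-O(1)$ independent standard Gaussians is $m_-+o(\sqrt{\log L})$ in $L^2$. Together with Lemma 1(c), this gives $\langle s,\mathsf X\bar q\rangle=m_y+o(\sqrt{\log L})$ in $L^2$.

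Fix $m>0$, and take
$$\mu=\frac{2m}{\Delta}\bar q,\qquad b=-\frac{m(m_++m_-)}{\Delta},\qquad\nu=0,\qquad\zeta=0 .$$
Then $M\to m$ in $L^2$, and the penalty tends to zero. Since $m>0$ is arbitrary, $\mathcal E^\infty_{\rm train}\to\inf\ell$. At the minimizer of (2), we therefore have $\mathbb E_B\ell(M)\to\inf\ell$ and $\|\mu\|^2+\nu^2\to0$.

Because $\ell'(0)<0$, some $\epsilon>0$ satisfies $\inf_{z\le\epsilon}\ell(z)>\inf\ell$. Hence $\mathbb P(M\le\epsilon\mid\omega\in B)\to0$. By (4) and Lemma 1(c),
$$|M-M^\circ|\le\|(\mathsf X-\mathsf X^\circ)\mu+\zeta\|+2\|(\mathsf X-\mathsf X^\circ)\mathsf q\|\,\|\mathsf X^\circ\mu+\nu g\|_\infty=O_{\mathbb P}\Big(\frac{\log^2L}{\sqrt\alpha}\Big).$$
This tends to zero, and $M^\circ$ is independent of $\omega$. Thus $\mathbb P(M^\circ<0)\to0$. ∎

**Lemma 9.** For each $c>0$ there is $A>0$ with the following property for large $\theta$. If $\rho_0\ge A$ and $\rho_{j+1}\ge c\,2^{-j/2}e^{\Theta(\rho_j)}$ for $j\le\log^*\theta$, then $\rho_j\ge\theta^2$ for some $j\le\log^*\theta+1$.

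*Proof.* We have $\Theta(\rho)\ge0.7\min(\rho,\theta)$ for $\rho\ge0$. Choose $A\ge10$ with $ce^{A/5}\ge2$. If $A+10j\le\rho_j\le\theta$, then
$$\rho_{j+1}\ge2e^{\rho_j/2}\ge\rho_j+10 .$$
So $\rho_j/2$ grows at least as an exponential tower until $\rho_j>\theta$, which happens for some $j\le\log^*\theta$. The next term is at least $c\,2^{-j/2}e^{0.7\theta}\ge\theta^2$. ∎

In both constructions below, take $\ell_t(z,y)=\frac12(z-y)^2$, $w^t=0$ and $b^t=-1$. Then $h_{2t+2}=0$ and $h_{2t+1}=-2k_t$, where
$$k_t=\mathbb I\{y=1,\ \omega\in B_t\}\,\sigma(\mathsf X\mathsf q^t).$$
By Lemma 5, the coefficients can be chosen recursively so that $\mathsf q^t$ is any prescribed vector of $\mathcal W_t$.

It suffices to reach $S_T\ge\theta^4$. Indeed, then $r_T/\theta\to1$, and we can choose the last query as in Lemma 8.

**Part (i), $\kappa>1/e$.** Use the whole dataset for every batch, and set $\mathsf q^{t+1}=\Lambda k_t/\|\Lambda k_t\|$. Write $\rho_t=\rho(k_t)\ge0$. By (10),
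$$\mathsf X\mathsf q^{t+1}=\Theta(\rho_t)v+G\mathsf q^{t+1}+\delta_{t+1},\qquad\delta_{t+1}=\frac{k_t}{\alpha\|\Lambda k_t\|}.$$
Since $\|k_t\|_{\mathcal H}^2\ge\pi/L$, we have pointwise
$$\|\delta_{t+1}\|_\infty\le\sqrt{L/(\pi\alpha)}\,\|k_t\|_\infty=L^{o(1)}\|k_t\|_\infty .$$

We use fewer than $L$ steps. So with probability $1-O(L^{-6})$, all the vectors $G\mathsf q^t$ with $t\ge1$ are $1$-regular. Start from $\|k_0\|_\infty\le1/L$. On this event, Lemma 6(a) gives by induction $\|\delta_t\|_\infty\le L^{-1/2}$ and $\|k_t\|_\infty\le L^{-2/3}$.

Fix $\gamma\in(1,\sqrt{e\kappa})$. Lemma 6(b) with $\tau=1$ gives, for large $L$ and uniformly in $t$,
$$\rho_{t+1}\ge\gamma\,e^{\Theta(\rho_t)-1}.$$
The increasing map $x\mapsto\gamma e^{x-1}$ is positive at $0$ and at least $\gamma x$, so the orbit of $0$ diverges. Also, $\Theta$ tends to the identity uniformly on bounded sets. Hence $\rho_t$ exceeds any given constant after $O(1)$ steps.

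From there, Lemma 9 with $c=\gamma/e$ gives $\rho_t\ge\theta^2$ within $\log^*\theta+1$ further steps. Since $S_{t+1}\ge\rho_t^2$, this proves (i).

**Part (ii), $\kappa>1$.** Use disjoint batches of probabilities $\beta_t$. For $t\ge1$, set $\mathsf q^t=\tau_t\Lambda P_tv/\|\Lambda P_tv\|$, and put $\tau_0=0$.

All earlier $u_j$ vanish on $\{\omega\in B_t\}$. On that event, $\mathsf X\mathsf q^t=\tau_t(r_tv+\tilde g)$ exactly, and $k_t$ is orthogonal to $\mathcal U_t$. For bounded $\tau_t$, Lemma 6(b) and the independence of $\omega$ give
$$S_{t+1}=S_t+(1+o(1))\,\kappa\beta_t\,e^{2\tau_tr_t-\tau_t^2}.\tag{11}$$

Fix $p\in(1/\kappa,1)$. For $t<N$, take $\beta_t=p/N$ and $\tau_t=r_t$. For fixed $N$, induction in (11) shows that these $\tau_t$ are bounded and that $S_t\to\bar S_t$, where
$$\bar S_0=0,\qquad\bar S_{t+1}=\bar S_t+\frac{\kappa p}N\,e^{\bar S_t}.$$
This is the Euler scheme for $\dot S=e^S$, run up to time $\kappa p>1$. It is increasing, and as $N\to\infty$ it converges to $-\log(1-u)$ at every time $u<1$. Hence $\bar S_N\to\infty$.

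For $t=N+j$, take $\beta_t=(1-p)2^{-j-2}$ and $\tau_t=1$. By (11), the sequence $\rho_j=\sqrt{S_{N+j}}$ satisfies the recursion of Lemma 9, with a constant $c$ independent of $N$. Choose $N$ so that $\bar S_N>A^2$. Then $S_T\ge\theta^4$ for some $T\le N+\log^*\theta+1$.

At least a fraction $(1-p)/2$ of the data remains unused. Taking it as $B$ makes the procedure one-pass, and Lemma 8 completes the proof. ∎
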